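# Price of Anarchy in Algorithmic Matching with Competing Dating Sites

Claude

*Autonomous unpublished manuscript*

**Abstract.** A dating site profits from users who come back, so it has a reason not to match them too well. Abeliuk, Elbassioni, Rahwan, Cebrian and Rahwan bounded the resulting loss for a monopolist and argued that competition aligns sites with their users. We examine this claim in a game among $k$ engagement-maximizing sites. Each site commits to a fractional matching, a couple benefits only while both members use the same site, and users switch sites at a rate that decays exponentially in their utility. Our results concern highly responsive users and hold up to an arbitrarily small additive error per user.

If each site recommends at most one partner per user, every equilibrium attains a $1-O(\log k/k)$ fraction of the optimal welfare, within a time that does not depend on the number of users. For coarse correlated equilibria this rate is tight, and we find its leading constant. If sites may rotate each user among $d\ge2$ partners, the same bound holds in the stationary limit, but it can fail for a time exponential in the number of users. In some markets an incumbent holds welfare to at most a fraction $\max\{a,d/(2d-1)\}$ of the optimum in every equilibrium, against any fixed number of rivals. Here $a$ is the utility at which the users' common return probability peaks. The threshold $d/(2d-1)$ is exact: a single site offering an optimal matching always secures that fraction.

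---

A couple that stays together is a success for a dating site and also the loss of two customers. Abeliuk et al. [1] turned this conflict into a question about the price of anarchy. In their model, users return most often after a match of intermediate quality, and a single site chooses the matching that maximizes returns. They showed that this site preserves a constant fraction of the optimal welfare, whatever the number of users.

Their proposed remedy for the remaining loss is competition. They support it with a lemma and a numerical example. The lemma concerns one user who may be lost to a passive rival, and shows that the site's preferred utility for this user tends to one as the user becomes harder to win back. Three features of a dating market lie outside that argument. Rivals are themselves selfish. Partners are scarce, so not everyone can receive the highest utility. Finally, moving to a better site is of no use unless one's partner moves too, and users cannot coordinate with people they have not met. We therefore ask:

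*Can uncoordinated users, merely by leaving when dissatisfied, make selfish sites deliver a nearly optimal matching? And can a site protect itself through planned obsolescence, by cycling each user through several short-lived matches?*

We answer both questions affirmatively in a game whose one-site case is the problem of [1]. Sites commit to their recommendations in advance, and users switch at a rate that is exponentially small in their current utility. When users are sufficiently responsive, the following statements hold up to a small additive error per user.

1. With one recommended partner per user at each site, the worst coarse correlated equilibrium loses a $\Theta(\log k/k)$ fraction of the optimal welfare. The time required is independent of the size of the market (Theorem 1).
2. Once sites may recommend $d\ge2$ partners, no fixed number of competitors gives such a guarantee. In suitable markets, an incumbent retains almost all users for an exponentially long time while giving them any utility above $d/(2d-1)$, even if its rivals offer perfect matches (Theorem 2).
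3. The fraction $d/(2d-1)$ is always secured if one site is fair. It is also approached as $k$ grows if every site gives welfare some fixed positive weight (Theorem 3).

In this model, competition removes almost all of the harm from deliberately poor matches, provided that sites cannot rotate partners. Rotation ties each user to many others and so acts as a barrier to entry.

## 1 Algorithmic Matching with Several Sites

We start from the offline model of [1]. There is a set $\mathcal M$ of $m$ men and a set $\mathcal W$ of $n$ women. Write $V=\mathcal M\cup\mathcal W$ and $N=m+n$. The pair $ij$ has a value $w_{ij}\in[0,1]$ to each of its members.

An *offer* is a fractional matching, that is, a nonnegative matrix $x=(x_{ij})$ with row and column sums at most one. The optimal welfare is
$$\mathrm{OPT}=\max_x\sum_{i,j}w_{ij}x_{ij}.$$
It is attained by an integral matching $x^*$. A site that offers $x^*$ is called *fair*.

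The *degree* of an offer is the largest number of positive entries in a row or column. We permit offers of degree at most $d\in\{1,2,\dots,\infty\}$. With $d=1$, a site may choose a poor partner for a user, or limit a match by setting $x_{ij}<1$, but it may not rotate the user among partners.

A man $i$ who receives utility $u$ returns with probability $q_i(u)$. The functions $q_i$ come from a fixed finite set $Q$, whose members satisfy the assumptions of [1]:

- (A1) $q(0)=q(1)=0$;
- (A2) $q$ is twice differentiable on $[0,1]$;
- (A3) $q$ is strictly concave on $[0,1]$.

His *engagement* is $\pi_i=q_i/(1+q_i)$, the fraction of time he spends looking for a date in the two-state chain of [1]. It also satisfies (A1)–(A3), and it has the same derivatives as $q_i$ at $0$ and $1$.

### 1.1 Modeling Competition

There are $k$ sites, and site $p$ commits to an offer $x^p$. Each user attends one site at a time, so a *state* is a vector $\sigma\in[k]^V$. A recommendation yields utility only if both users attend the site that made it. Thus man $i$ has utility
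$$u_i(\sigma)=\sum_{j:\,\sigma_j=\sigma_i}w_{ij}\,x^{\sigma_i}_{ij},$$
and the utility of a woman is defined symmetrically. Following [1], we measure welfare and engagement on the men's side:
$$f(\sigma)=\sum_{i\in\mathcal M}u_i(\sigma),\qquad s_p(\sigma)=\sum_{i\in\mathcal M:\,\sigma_i=p}\pi_i(u_i(\sigma)).$$
The women's total utility also equals $f(\sigma)$.

Users observe only their own utility. In continuous time, user $v$ becomes dissatisfied at rate $e^{-\beta u_v(\sigma)}$ and then picks one of the $k$ sites uniformly at random. This rule replaces the switching probability $1-u$ of [1], and $\beta>0$ measures how responsive users are.

**Observation 1.** *The users' chain is irreducible and reversible, with stationary distribution $\mu(\sigma)\propto e^{\beta f(\sigma)}$. We have $0\le f\le\mathrm{OPT}\le N/2$, moving one user changes $f$ by at most one, and*
$$\mathbb E_\mu f\ge\max_\sigma f(\sigma)-\frac{N\ln k}{\beta}.$$

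A *market* consists of the users, their weights and return functions, and an initial state $\sigma^0$. Let $\nu_T$ be the law of the state at a uniformly random time in $[0,T]$, and let $\nu_\infty=\mu$. The sites choose their offers simultaneously, and site $p$ earns $\mathbb E_{\nu_T}s_p$. For $k=1$ and $d=\infty$, this is the selfish matching problem of [1].

By an *equilibrium* we mean a coarse correlated equilibrium: a distribution over profiles of offers under which no site gains by switching to a fixed permitted offer. This includes all pure and mixed Nash equilibria. A mixed Nash equilibrium exists because the strategy sets are compact and the payoffs are continuous [10]. We write $W$ for the expectation of $f$ over the offers and $\nu_T$.

We say that a statement holds *for large $\beta$ and $T$* if there is a $\beta_0$, and for each $\beta\ge\beta_0$ a finite $T_0$, such that it holds for all $T\ge T_0$. The thresholds may depend on the fixed parameters of the statement, such as $k$, $d$ and the accuracy $\varepsilon$. **They may not depend on the market.**

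**Definition 1 (Price of Anarchy).** *$\mathrm{PoA}_{k,d}$ is the supremum of the numbers $\rho\in[0,1]$ with the following property. For every $\varepsilon>0$ and for large $\beta$ and $T$, every equilibrium of every market satisfies*
$$W\ge\rho\,\mathrm{OPT}-\varepsilon N.$$
*The stationary price of anarchy $\mathrm{PoA}^{\mathrm{st}}_{k,d}$ is defined in the same way with $T=\infty$.*

The additive term accounts for matches of value much smaller than $1/\beta$, to which users barely react.

## 2 Bounds on the Price of Anarchy

Our first result identifies two settings in which competition is asymptotically efficient, and gives the rate. Define
$$H=\max_{q\in Q}q'(0),\qquad G=\min_{q\in Q}|q'(1)|,\qquad \bar\pi(y)=\max_{\theta\in[y,1]}\ \min_{q\in Q}\frac{q(\theta)}{1+q(\theta)}.$$

**Theorem 1.** *Let $P_k$ denote either $\mathrm{PoA}_{k,1}$, or $\mathrm{PoA}^{\mathrm{st}}_{k,d}$ for any $d$.*

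*(a) We have $P_k\ge\rho_k$, where $\rho_k\in(0,1)$ is the unique solution of*
$$\rho+\int_0^1\min\Big\{1,\frac{H\rho}{k\,\bar\pi(y)}\Big\}\,dy=1.\tag{1}$$

*(b) As $k\to\infty$,*
$$P_k=1-(1+o(1))\,\frac HG\cdot\frac{\ln k}{k}.$$

*(c) Suppose that all men have the same return function, and let $\varepsilon>0$. If $d=1$ and $\beta,T$ are large, or if $T=\infty$ and $\beta$ is large, then every equilibrium satisfies*
$$\mathrm{OPT}-W\le\frac{1+\ln k}{k}\,m+\varepsilon N.$$

The bound in (c) does not depend on the shape of the return function. The benchmark throughout is the maximum-weight matching, even though users make no transfers and know nothing about the sites they do not attend.

The proof has two parts. First, the users' random switching nearly maximizes welfare given the offers. Second, the poorest site can deviate to $\theta x^*$, a uniformly weakened optimal matching. Unless welfare is already close to optimal, some $\theta$ makes this deviation profitable.

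**Example 1.** For $q(u)=u(1-u)$, the running example of [1], we have $H=G=1$. With one partner per user at each site, the worst-case relative loss is $(1+o(1))\ln k/k$.

### 2.1 The Lock-in Effect

The stationary bound in Theorem 1 does not depend on $d$. The time needed to attain it does. Put
$$r_d=\frac{d}{2d-1},\qquad r_\infty=\frac12.$$

We now allow sites to care somewhat about their users, by maximizing $s_p+\alpha f$ for a fixed $\alpha\ge0$. The resulting price of anarchy is denoted $\mathrm{PoA}_{k,d}(\alpha)$, so $\alpha=0$ is the selfish case. When all men have the same engagement function $\pi$, let $a_\alpha$ maximize $\pi(u)+\alpha u$ on $[0,1]$. Then $a=a_0\in(0,1)$ is the peak of $q$.

**Theorem 2.** *Let $Q=\{q\}$, $k\ge2$, $d\in\{2,\dots,\infty\}$ and $\alpha\ge0$. Put $\bar u=\max\{a_\alpha,r_d\}$, and suppose that $0<\varepsilon<1-\bar u$. There are $c,\beta_0,n_0>0$ with the following property.*

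*Consider a market with $n\ge n_0$ users on each side, all initially at site 1, in which every weight is at least $\bar u+\varepsilon$. If $\beta\ge\beta_0$ and $T\le e^{cn}$, then every equilibrium satisfies*
$$W\le(\bar u+\varepsilon)\,n.$$
*Only the equilibrium condition of site 1 is needed. The other sites may have arbitrary objectives.*

The number $r_d$ has a simple explanation. The incumbent divides a utility $u$ among $d$ random partners, so a couple that leaves for a rival breaks about $2d$ ties of value $u/d$ each. A small group of couples can keep at most about one tie per couple inside the group, because the incumbent's graph is random. Leaving therefore destroys about $(2d-1)u/d$ per couple and creates at most one. When $u>r_d$, small departures are pulled back.

The next result shows that lock-in cannot push welfare below this threshold.

**Theorem 3.** *Let $Q$, $k$ and $d$ be arbitrary.*

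*(a) For every $\varepsilon>0$ and for large $\beta$ and $T$, if one site is fair then $W\ge r_d\,\mathrm{OPT}-\varepsilon N$, whatever permitted offers the others make.*

*(b) For every $\alpha>0$,*
$$\mathrm{PoA}_{k,d}(\alpha)\ge\frac{r_d}{1+H/(\alpha k)}.$$

Applying Theorem 2 to the market with all weights equal to one, where $\mathrm{OPT}=n$, and comparing with Theorem 3 gives the following.

**Corollary 1.** *Let $Q=\{q\}$ and $d\ge2$.*

*(a) For every $k\ge2$, we have $\mathrm{PoA}_{k,d}\le\max\{a,r_d\}<1$. Together with Theorem 1, this shows that the price of anarchy tends to one as $k\to\infty$ exactly when rotation is forbidden.*

*(b) If $a\le r_d$, the fraction in Theorem 3(a) is best possible, even with $k-1$ fair sites facing one best-responding selfish site.*

*(c) If $\alpha>0$ and $a_\alpha\le r_d$, then*
$$\lim_{k\to\infty}\mathrm{PoA}_{k,d}(\alpha)=r_d.$$

**Example 2.** Take $q(u)=u(1-u)$ and let all weights equal one. A selfish monopolist gives each user utility $1/2$. With unrestricted rotation, adding any fixed number of fair rivals leaves the average utility at most $1/2+\varepsilon$ for an exponentially long time. If offers are limited to three, two or one partner per user, the worst-case guarantee of a fair rival becomes exactly $3/5$, $2/3$ or $1$.

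## 3 Related Work

The closest work is [1], from which we take the matching model, the engagement objective and the question. Competition between algorithms has also been studied in dueling games [7, 12], among platforms that learn from their users [13], and among misaligned information providers [6]. In those models users are not matched with one another. Incumbency advantage is a classical theme for intermediaries [5], and it has been derived from stochastic migration opportunities in [3]. The factor $1/2$ is familiar from the welfare of stable matchings with symmetric values [2].

Our switching rule is a form of log-linear learning [4]. For coordination games on a given network, it is known that close-knit groups speed up the adoption of a better convention, while highly connected networks can delay it exponentially [8, 15, 20]. Our lock-in result uses this mechanism. Here, however, the networks are chosen strategically under matching constraints, and we determine the resulting welfare threshold.

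Several of our tools are borrowed. The use of entropy dissipation to establish local equilibrium goes back to Holley [11], and Liu et al. [14] developed it into a method for analyzing slowly mixing chains. Lemma 1 below is an instance of that method. Near-optimal matchings are known to arise from short augmentations [17] and from simulated annealing [18]. Integrating over a family of deviations is standard in auction analysis [19]. Related coarse correlated equilibria appear in auctions [9] and in Bertrand competition [16].

## 4 Discussion and Open Problems

In our model, the invisible-hand effect suggested in [1] holds in the stationary limit. It holds on a time scale independent of market size exactly when sites cannot rotate partners. A limit on the number of recommended partners can be checked without knowing the users' preferences or the sites' objectives, which makes it a natural rule to study further.

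Two quantitative questions remain. For purely selfish sites with $d\ge2$ and a finite horizon, we prove only the upper bound $\max\{a,r_d\}$. Our matching lower bounds require a fair site or $\alpha>0$. Also, the tight example for Theorem 1 uses correlation, so Nash equilibria may approach efficiency faster.

The proofs rely on symmetric match values, the exponential switching rule, and offers that do not react to who is currently present. Sites that re-match their current users could find it easier both to enter and to retaliate, and our theorems do not cover them. Finally, our bound on $T_0$ is independent of $N$ but exponential in $\beta$ and in a power of $1/\varepsilon$. Whether the two regimes can be told apart at realistic time scales is a question for experiments.

# Supplementary Information

## Supplementary Proofs

Call a pair $ij$ *active* in state $\sigma$ if $\sigma_i=\sigma_j=p$ and $x^p_{ij}>0$ for some $p$. Its *value* is then $w_{ij}x^p_{ij}$. Thus $f(\sigma)$ is the total value of the active pairs.

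**Proof of Observation 1.** All active pairs containing a given user belong to one offer. The entries $x^p_{ij}$ of the active pairs therefore form a fractional matching, so $f\le\mathrm{OPT}\le N/2$.

The quantity $f(\sigma)-u_v(\sigma)$ does not depend on $\sigma_v$. Hence moving $v$ changes $f$ by at most one. Also, $\mu(\sigma)e^{-\beta u_v(\sigma)}$ does not depend on $\sigma_v$, which is detailed balance. Every single-user move has positive rate, so the chain is irreducible.

Finally, let $Z=\sum_\sigma e^{\beta f(\sigma)}$. Since $\mu$ has entropy at most $N\ln k$, we have $\beta\max f\le\ln Z\le\beta\,\mathbb E_\mu f+N\ln k$. ∎

### The users' response to fixed offers

For $B\subseteq V$, define
$$\mathrm{gain}_B(\sigma)=\max\{f(\sigma')-f(\sigma):\ \sigma'=\sigma\text{ outside }B\}\in[0,|B|].$$
We first show that small groups soon have little left to gain, whether or not the chain has mixed.

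**Lemma 1.** *Fix the offers, a number $\beta\ge2$, and integers $b,\Delta\ge1$. Let $\Gamma$ be a graph on $V$ of maximum degree at most $\Delta$. Let $\mathcal B$ consist of the vertex sets of its paths with at most $b$ vertices. Let $D(\sigma)$ be the largest sum of $\mathrm{gain}_B(\sigma)$ over a collection of disjoint members of $\mathcal B$. Then*
$$\mathbb E_{\nu_T}D\le N\Big(\frac{\ln(k\Delta\beta)+8}{\beta}+\frac CT\Big),$$
*where $C$ depends only on $k,\Delta,b,\beta$.*

**Proof.** Write $\sigma^{vp}$ for the state obtained by moving $v$ to $p$, and $c_v(\sigma)=e^{-\beta u_v(\sigma)}/k$ for the rate of this move. For a distribution $\nu$ with density $g=\nu/\mu$, put
$$\mathcal E_v(\nu)=\sum_{\sigma,p}\mu(\sigma)c_v(\sigma)\Big(\sqrt{g(\sigma^{vp})}-\sqrt{g(\sigma)}\Big)^2.$$
This is a convex function of $\nu$.

Let $\nu^t$ be the law of the state at time $t>0$, with density $g_t$. Reversibility and the inequality $(y-z)\ln(y/z)\ge4(\sqrt y-\sqrt z)^2$ give
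$$\frac{d}{dt}\mathrm{KL}(\nu^t\|\mu)=-\frac12\sum_{\sigma,v,p}\mu(\sigma)c_v(\sigma)\big(g_t(\sigma^{vp})-g_t(\sigma)\big)\ln\frac{g_t(\sigma^{vp})}{g_t(\sigma)}\le-2\sum_v\mathcal E_v(\nu^t).$$
The divergence is nonnegative and starts at $-\ln\mu(\sigma^0)\le N(\beta+\ln k)$. Integrating and using convexity, we obtain
$$\sum_v\mathcal E_v(\nu_T)\le\frac{N(\beta+\ln k)}{2T}.\tag{2}$$

From now on, let $g=\nu_T/\mu$ and $h=\ln(k\Delta\beta)/\beta$.

**Claim 1.** *If $|B|=\ell$ and $A_B=\{\sigma:\mathrm{gain}_B(\sigma)>h\ell\}$, then*
$$\nu_T(A_B)\le2(\Delta\beta)^{-\ell}+2\ell k^{\ell+1}e^{\beta\ell}\sum_{v\in B}\mathcal E_v(\nu_T).$$

*Proof.* Let $\tau(\sigma)$ be a state attaining $\mathrm{gain}_B(\sigma)$. Then
$$\nu_T(A_B)\le2\sum_{\sigma\in A_B}\mu(\sigma)g(\tau(\sigma))+2\sum_\sigma\mu(\sigma)\Big(\sqrt{g(\sigma)}-\sqrt{g(\tau(\sigma))}\Big)^2.$$
On $A_B$ we have $\mu(\sigma)\le e^{-\beta h\ell}\mu(\tau(\sigma))$, and each state has at most $k^\ell$ preimages under $\tau$. The first sum is therefore at most $(ke^{-\beta h})^\ell=(\Delta\beta)^{-\ell}$.

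For the second sum, pass from $\sigma$ to $\tau(\sigma)$ by moving the users of $B$ one at a time. By Cauchy–Schwarz, the squared difference is at most $\ell$ times the sum of the squared differences along these moves. If $v$ is moved from the intermediate state $\sigma'$, then
$$\mu(\sigma)\le e^{\beta(\ell-1)}\mu(\sigma')\le ke^{\beta\ell}\mu(\sigma')c_v(\sigma').$$
Each move is used by at most $k^\ell$ starting states. Summing proves the claim. ∎

Disjoint sets contain at most $N$ users in total, so
$$D(\sigma)\le hN+\sum_{B\in\mathcal B}|B|\,\mathbf 1[\sigma\in A_B].$$
At most $N\Delta^\ell$ members of $\mathcal B$ have size $\ell$. Hence the first terms in Claim 1 contribute at most $2N\sum_{\ell\ge1}\ell\beta^{-\ell}\le8N/\beta$ to the expectation. Each user lies in at most $b^2\Delta^b$ members of $\mathcal B$, so by (2) the second terms contribute at most $CN/T$. ∎

An *offered matching* $K$ is a set of disjoint pairs $ij$, each labeled with a site $p$ for which $x^p_{ij}>0$. Its value $Y(K)$ is the sum of the corresponding numbers $w_{ij}x^p_{ij}$.

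**Lemma 2.** *Fix $k$, $d$ and $\delta>0$. For large $\beta$ and $T$, every profile of permitted offers and every offered matching $K$ satisfy*
$$\mathbb E_{\nu_T}f\ge r_d\,Y(K)-\delta N.$$

**Proof.** First let $d$ be finite. Let $\Gamma$ be the union of the supports of the offers, take $\Delta=kd$, and choose an integer $b\ge\max\{2,4/\delta\}$.

Fix a state $\sigma$. Its active pairs form a bipartite graph of maximum degree at most $d$. By König's edge-coloring theorem, this graph is a union of $d$ matchings. One of them, $K'$, has value at least $f(\sigma)/d$.

The components of the graph $(V,K\cup K')$ are paths and cycles in $\Gamma$, where we count isolated vertices as paths. Keep each component with at most $b$ vertices as one block. Cut each component with $\ell>b$ vertices into $\lceil\ell/b\rceil\le2\ell/b$ paths of at most $b$ vertices. This partitions $V$ into blocks from $\mathcal B$, and at most $2N/b$ pairs of $K\cup K'$ are split between blocks. A pair in both $K$ and $K'$ is a component by itself and is not split.

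Within a block $B$, move each pair of $K$ contained in $B$ to its labeled site. Active pairs disjoint from $B$ are unaffected. Therefore
$$\mathrm{gain}_B(\sigma)\ge(\text{value of the pairs of }K\text{ inside }B)-(\text{value of the active pairs meeting }B).\tag{3}$$
Sum (3) over the blocks. An active pair is subtracted at most twice, and only once if it lies inside a block. The latter applies to every pair of $K'$ that is not split. Each pair has value at most one, so
$$D(\sigma)\ge Y(K)-\Big(2-\frac1d\Big)f(\sigma)-\frac{2N}{b}\ge Y(K)-\frac{f(\sigma)}{r_d}-\frac{\delta N}{2}.$$

For $d=\infty$, take $\Gamma=K$, $\Delta=1$ and $b=2$, and use the pairs of $K$ as blocks. Summing (3) gives $D(\sigma)\ge Y(K)-2f(\sigma)$, so the same final inequality holds.

In both cases, Lemma 1 gives $\mathbb E_{\nu_T}D\le\delta N/2$ for large $\beta$ and $T$. Take expectations and use $r_d\le1$. ∎

When $d=1$, the active pairs of any state form an offered matching. Lemma 2 then shows that, for large $\beta$ and $T$,
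$$\mathbb E_{\nu_T}f\ge\max_\sigma f(\sigma)-\delta N\quad\text{for every profile of permitted offers.}\tag{4}$$
By Observation 1, (4) also holds for any $d$ when $T=\infty$ and $\beta\ge(\ln k)/\delta$.

### The sites' incentives

**Lemma 3.** *Suppose that (4) holds with $0<\delta<1$. In any equilibrium, with total expected engagement $R=\sum_p\mathbb E s_p$,*
$$\mathrm{OPT}-W\le\int_0^1\min\Big\{\mathrm{OPT},\frac{R}{k\bar\pi(y)}\Big\}\,dy+3\sqrt\delta\,N.$$

**Proof.** Choose a site $p$ whose payoff is at most $R/k$. Consider its deviation to $\theta x^*$ for $\theta\in[0,1]$, which is permitted for every $d$. The welfare function becomes
$$f_\theta(\sigma)=f_0(\sigma)+\theta M(\sigma),$$
where $f_0$ is the value supplied by the other sites and $M(\sigma)\in[0,\mathrm{OPT}]$ is the weight of the pairs of $x^*$ with both members at $p$.

Let $F(\theta)=\mathbb E\max_\sigma f_\theta(\sigma)$, with the expectation over the other sites' offers. The function $F$ is convex, with slopes in $[0,\mathrm{OPT}]$. Placing everyone at $p$ shows that $F(1)=\mathrm{OPT}$. Deleting the equilibrium offer of $p$ cannot raise the welfare of any state, so (4) gives $F(0)\le W+\delta N$.

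Let $\bar M(\theta)$ be the expectation of $M$ when $p$ deviates to $\theta x^*$ and the users respond. Concavity gives $\pi_i(\theta w)\ge w\,\pi_i(\theta)$ for $w\in[0,1]$. The deviation therefore earns at least $\pi_*(\theta)\bar M(\theta)$, where $\pi_*=\min_{q\in Q}q/(1+q)$. The equilibrium condition implies
$$\bar M(\theta)\le\frac{R}{k\pi_*(\theta)}\qquad(0<\theta<1).\tag{5}$$

Put $\gamma=\sqrt\delta$, and let $\theta\ge\gamma$. Evaluate $f_{\theta-\gamma}=f_\theta-\gamma M$ at the random state produced by the deviation $\theta x^*$. By (4),
$$F(\theta-\gamma)\ge F(\theta)-\delta N-\gamma\bar M(\theta).$$
By convexity, the right derivative of $F$ at any $y\in[0,\theta-\gamma]$ satisfies
$$F'(y)\le\frac{F(\theta)-F(\theta-\gamma)}{\gamma}\le\bar M(\theta)+\gamma N.$$
For $y<1-\gamma$, choose $\theta\ge y+\gamma$ to maximize $\pi_*(\theta)$. Then (5) yields
$$F'(y)\le\min\Big\{\mathrm{OPT},\frac{R}{k\bar\pi(y+\gamma)}\Big\}+\gamma N.$$
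On $[1-\gamma,1)$ we use $F'\le\mathrm{OPT}\le N$. Integrating shows that $F(1)-F(0)$ is at most the integral in the lemma plus $2\gamma N$. Since $F(0)\le W+\delta N$ and $\delta\le\gamma$, the lemma follows. ∎

### Proof of Theorem 1

In both settings, (4) holds for arbitrarily small $\delta$, so Lemma 3 applies.

**Part (a).** Let $\psi(\rho)$ be the left side of (1). It is continuous, with $\psi(0)=0$ and $\psi(1)>1$, and $\psi(\rho)-\rho$ is nondecreasing. Hence $\rho_k$ exists and is unique.

We may assume $\mathrm{OPT}>0$. Since $\pi_i(u)\le Hu$, we have $R\le HW$. Lemma 3 gives
$$\psi(W/\mathrm{OPT})\ge1-3\sqrt\delta\,N/\mathrm{OPT}.$$
Because $\psi(\rho)-\rho$ is nondecreasing, this implies $W\ge\rho_k\mathrm{OPT}-3\sqrt\delta\,N$.

**Part (c).** Here $R\le m\pi(a)$ and $\mathrm{OPT}\le m$. Concavity gives $\bar\pi(y)\ge\pi(a)(1-y)$. The integral in Lemma 3 is therefore at most
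$$m\int_0^1\min\Big\{1,\frac1{k(1-y)}\Big\}\,dy=\frac{1+\ln k}{k}\,m.$$

**Part (b).** If $\chi$ is continuous and positive on $[y_0,1)$, and $\chi(y)\sim G(1-y)$ as $y\to1$, then
$$\int_{y_0}^1\min\{1,z/\chi(y)\}\,dy=(1+o(1))\,\frac zG\ln\frac1z\qquad(z\to0).\tag{6}$$
Indeed, the part outside any fixed neighborhood of $1$ contributes $O(z)$, and inside it we compare $\chi$ with $G(1-y)$.

Applying (6) to $\bar\pi$ in (1) shows first that $\rho_k\to1$, and then that $1-\rho_k\sim(H/G)\ln k/k$. It remains to construct an equilibrium with this loss.

Let $k\ge3$, $A=\ln k$ and $z=H(A-1)/k$. The market has two parts, with zero weights between them, and an arbitrary initial state.

- Part I has $L$ men and $L$ women, and every pair has weight $\omega=A/L$. The men have an engagement function $\pi_{\mathrm I}$ with $\pi_{\mathrm I}'(0)=H$.
- Part II is one pair of weight one. The man has an engagement function $\pi_{\mathrm{II}}$ with $|\pi_{\mathrm{II}}'(1)|=G$. Let $a$ be its peak.

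Since $L\pi_{\mathrm I}(A/L)\to HA$ as $L\to\infty$, we can fix $L\ge A$ so large that
$$L\pi_{\mathrm I}(\omega)/k>z+2H\omega.\tag{7}$$

Draw a uniformly random perfect matching $P$ of Part I. Independently draw $\xi\in[a,1)$ with
$$\Pr(\xi\le\theta)=\min\{1,z/\pi_{\mathrm{II}}(\theta)\}\qquad(a\le\theta<1).$$
All sites offer the same $P$ in Part I and the same entry $\xi$ in Part II. These offers have degree one.

We check the equilibrium condition first for $T=\infty$, where $\mu$ is a product over the two parts. In Claims 2 and 3, $o(1)$ refers to $\beta\to\infty$ with the market fixed, and is uniform over all deviating offers of any degree.

**Claim 2.** *A deviating site earns at most $2H\omega+o(1)$ in Part I.*

*Proof.* Let $x$ be its offer, let $I$ and $J$ be the men and women of Part I who attend it, and write $x(I,J)=\sum_{i\in I,j\in J}x_{ij}$. Its payoff is at most $H\omega\,\mathbb E|I|$.

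The welfare of Part I is $\omega(x(I,J)+e)$, where $e$ counts the pairs of $P$ that are together at another site. We have
$$x(I,J)\le\min\{|I|,|J|\},\qquad e\le L-|I\cup P^{-1}(J)|.$$
At least $(k-1)^L$ states have the maximum welfare $\omega L$. Hence the states of welfare at most $\omega(L-\frac12)$ have total probability at most $k^{2L}e^{-\beta\omega/2}=o(1)$. In every other state, the displayed inequalities force
$$J=P(I),\qquad e=L-|I|,\qquad x(I,J)>|I|-\tfrac12.$$
For a given $I$ there are at most $(k-1)^{L-|I|}$ such states, so their total probability is at most $(k-1)^{-|I|}$.

For each $I$, at most one set $J$ of size $|I|$ satisfies $x(I,J)>|I|-\frac12$. Indeed, two distinct sets $J,J'$ of that size have
$$x(I,J)+x(I,J')=x(I,J\cup J')+x(I,J\cap J')\le2|I|-1.$$
The probability that $P(I)$ equals this one set is $1/\binom L{|I|}$. Summing over $I$ gives
$$\mathbb E|I|\le\sum_{\ell\ge1}\ell(k-1)^{-\ell}+o(1)\le2+o(1).\qquad∎$$

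**Claim 3.** *A deviating site earns at most $z+o(1)$ in Part II.*

*Proof.* Suppose that it offers the entry $\theta$, and put $\gamma=\beta^{-1/2}$. Given $\xi$, both users attend it with probability at most
$$\frac{e^{\beta\theta}}{e^{\beta\theta}+e^{\beta\xi}}\le\mathbf 1[\xi\le\theta+\gamma]+e^{-\beta\gamma}.$$
By construction, $\pi_{\mathrm{II}}(\theta')\Pr(\xi\le\theta')\le z$ for all $\theta'\in[0,1]$. Apply this with $\theta'=\min\{1,\theta+\gamma\}$ and use the uniform continuity of $\pi_{\mathrm{II}}$. ∎

Without deviating, a site hosts any given pair of $P$ with probability $e^{\beta\omega}/(ke^{\beta\omega}+k(k-1))$, which tends to $1/k$. By (7) and the two claims, for large $\beta$ every deviation loses at least a fixed positive amount.

With the market and $\beta$ fixed, all single-user rates lie in $[e^{-\beta}/k,1]$. Thus $\nu_T\to\mu$ uniformly over the offers, and our distribution is also an equilibrium for all sufficiently large finite $T$.

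In this market $\mathrm{OPT}=A+1$ and $W\le A+\mathbb E\xi$. By (6), as $k\to\infty$,
$$\frac{\mathrm{OPT}-W}{\mathrm{OPT}}\ge\frac1{A+1}\int_a^1\min\Big\{1,\frac z{\pi_{\mathrm{II}}(\theta)}\Big\}\,d\theta=(1+o(1))\,\frac HG\cdot\frac{\ln k}{k}.$$
The market does not depend on $\varepsilon$, $\beta$ or $T$. Letting $\varepsilon\to0$ in Definition 1 gives the required upper bound on $P_k$. ∎

### Proof of Theorem 2

Let $\varphi(u)=\pi(u)+\alpha u$. This function is concave, vanishes at zero, and is strictly decreasing on $[\bar u,1]$. Put
$$u_0=\bar u+\frac\varepsilon2,\qquad\kappa=\frac14\Big(\frac{u_0}{r_d}-1\Big)\in\Big(0,\frac14\Big).$$
Choose $\gamma\in(0,\kappa]$ so small that
$$\varphi(\bar u+\varepsilon)<(1-2\gamma)\varphi(u_0).\tag{8}$$
If $d$ is finite, require also that $e^2kd\,2^d\gamma^\kappa\le1/4$. Let $\ell=\lfloor\gamma n\rfloor$ and $c=\gamma/2$, and take $n$ large enough that $\ell\ge cn$.

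We describe a deviation for site 1. If $d=\infty$, it offers $x_{ij}=u_0/(nw_{ij})$. If $d$ is finite, it draws $d$ independent uniformly random perfect matchings and offers
$$x_{ij}=\frac{u_0\,n_{ij}}{d\,w_{ij}},$$
where $n_{ij}$ is the number of these matchings that contain $ij$. Both offers are permitted because $w_{ij}\ge u_0$. In the initial state every user has utility $u_0$, so $f(\sigma^0)=u_0n$.

Fix any permitted offers of the rivals. Let $\partial$ be the set of states in which exactly $\ell$ users are away from site 1.

**Claim 4.** *With probability at least $1-2^{-\ell}$ over the deviation, every $\sigma\in\partial$ satisfies $f(\sigma)\le f(\sigma^0)-\kappa\ell$.*

*Proof.* Let $S$ be the set of users who are away.

Suppose first that $d=\infty$, and that $S$ contains $\ell_1$ men and $\ell_2$ women. Site 1 supplies welfare
$$u_0(n-\ell_1)(n-\ell_2)/n\le u_0n-u_0\ell+\gamma\ell.$$
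The rivals supply at most $\ell/2$. The claim follows from $u_0-\frac12=2\kappa$ and $\gamma\le\kappa$.

Now let $d$ be finite. Let $e(S)$ count the edges of the $d$ random matchings inside $S$, with multiplicity. Site 1 supplies exactly $u_0n-u_0\ell+(u_0/d)e(S)$.

Let $\Gamma$ be the union of the supports of the rivals' offers. It has at most $kdn$ edges. Let $\lambda(S)$ be the size of a maximum matching of $\Gamma$ inside $S$. The entries of the rivals' active pairs form a fractional matching of this bipartite graph, so the rivals supply at most $\lambda(S)$.

We show that, with the stated probability,
$$e(S)+\lambda(S)\le(1+\kappa)\ell\quad\text{for all }S\text{ with }|S|=\ell.\tag{9}$$
A set with $\lambda(S)=j$ can be specified by $j$ disjoint edges of $\Gamma$ and $\ell-2j$ further users. Using $\ell^h/h!\le e^\ell$ for all integers $h\ge0$, the number of such sets is at most
$$\frac{(kdn)^j}{j!}\cdot\frac{(2n)^{\ell-2j}}{(\ell-2j)!}\le(e^2kd)^\ell\Big(\frac n\ell\Big)^{\ell-j}.$$

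For a fixed $S$, a *slot* consists of a man in $S$ and one of the $d$ random matchings. There are at most $d\ell$ slots. Any $h$ specified slots all have their partners in $S$ with probability at most $(\ell/n)^h$. Hence
$$\Pr\big(e(S)>(1+\kappa)\ell-j\big)\le2^{d\ell}\Big(\frac\ell n\Big)^{(1+\kappa)\ell-j}.$$
By a union bound over $j$ and $S$, (9) fails with probability at most
$$(\ell+1)\big(e^2kd\,2^d\gamma^\kappa\big)^\ell\le(\ell+1)4^{-\ell}\le2^{-\ell}.$$

When (9) holds, we use $\lambda(S)\le\ell/2$ and $u_0/d\le1$ to obtain
$$\begin{aligned}
f(\sigma)-f(\sigma^0)&\le-u_0\ell+\frac{u_0}{d}\big((1+\kappa)\ell-\lambda(S)\big)+\lambda(S)\\
&\le\ell\Big(-u_0+\frac{u_0}{2d}+\frac12+\kappa\Big)=-\kappa\ell.\qquad∎
\end{aligned}$$

**Claim 5.** *Let $\beta_0=(2+\ln(4ek/\gamma))/\kappa$. If the conclusion of Claim 4 holds, $\beta\ge\beta_0$ and $T\le e^{cn}$, then the chain visits $\partial$ by time $T$ with probability at most $8ne^{-\ell}$.*

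*Proof.* Counting the states of $\partial$ gives
$$\frac{\mu(\partial)}{\mu(\sigma^0)}\le\binom{2n}{\ell}k^\ell e^{-\beta\kappa\ell}\le\Big(\frac{4ek}{\gamma}e^{-\beta\kappa}\Big)^\ell\le e^{-2\ell}.$$
By reversibility, the chain started at $\sigma^0$ is in state $\sigma$ at any given time with probability at most $\mu(\sigma)/\mu(\sigma^0)$. The expected time it spends in $\partial$ during $[0,T+1]$ is thus at most $(T+1)e^{-2\ell}$.

The total jump rate is at most $2n$. After entering $\partial$, the chain therefore spends expected time at least $(1-e^{-2n})/(2n)\ge1/(4n)$ there during the next unit of time. The probability of a visit by time $T$ is consequently at most $4n(T+1)e^{-2\ell}$. Finally, $T\le e^\ell$. ∎

Before the chain visits $\partial$, fewer than $\ell$ users are away, so site 1 supplies welfare at least $u_0(n-\ell)\ge(1-\gamma)u_0n$. Each of its men has $u_i\le u_0$, and concavity gives $\varphi(u_i)\ge\varphi(u_0)u_i/u_0$. During this time,
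$$s_1+\alpha f\ge\sum_{i\in\mathcal M:\,\sigma_i=1}\varphi(u_i)\ge(1-\gamma)n\varphi(u_0).$$
Choose $n_0$ so that also $2^{-\ell}+8ne^{-\ell}\le\gamma$ for all $n\ge n_0$. Since payoffs are nonnegative, the deviation earns at least $(1-2\gamma)n\varphi(u_0)$ in expectation against every profile of rival offers.

The deviation is a mixture of fixed offers, so the equilibrium payoff of site 1 is at least this large. On the other hand, Jensen's inequality bounds that payoff by
$$\mathbb E[s_1+\alpha f]\le\mathbb E\sum_{i\in\mathcal M}\varphi(u_i)\le n\varphi(W/n).$$
With (8), this gives $\varphi(W/n)>\varphi(\bar u+\varepsilon)$. Since $\varphi$ is decreasing on $[\bar u,1]$, we conclude that $W/n<\bar u+\varepsilon$. ∎

### Proof of Theorem 3

**Part (a).** The matching $x^*$, labeled with the fair site, is an offered matching of value $\mathrm{OPT}$. Apply Lemma 2 with $\delta=\varepsilon$.

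**Part (b).** In any equilibrium the total expected engagement is at most $HW$. Some site $p$ therefore has $\mathbb E[s_p+\alpha f]\le(H/k+\alpha)W$. By part (a), deviating to $x^*$ gives it at least $\alpha(r_d\mathrm{OPT}-\varepsilon N)$. Hence
$$W\ge\frac{r_d}{1+H/(\alpha k)}\,\mathrm{OPT}-\varepsilon N.\qquad∎$$
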